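\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Inf}{\mathrm{Inf}}

\begin{document}
\title{An Asymptotically Sharp Connective-Constant Threshold\\ for Weak Spatial Mixing of Colorings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the decay of correlations in uniform proper $q$-colorings of graphs with no restriction on degrees or short cycles. For all sufficiently large $q$, we show that on every finite graph the influence of a boundary coloring on a vertex set is at most the generating function of the self-avoiding walks from that set to the boundary, evaluated at $x=(q(\ln q-4\ln\ln q))^{-1/2}$. Hence every locally finite graph with connective constant below $1/x$ has at most one Gibbs measure. Conversely, some tree with connective constant $(1+o(1))/x$ has several. The number of colors needed to guarantee uniqueness at connective constant $d$ is therefore $(1+o(1))d^2/(2\ln d)$ as $d\to\infty$, although $d+2$ colors suffice on the $d$-ary tree. The results concern weak spatial mixing; strong spatial mixing is known to fail even at connective constant $1$. The proof is a random decomposition of the graph into blocks which preserves the symmetry between colors.
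\end{abstract}

\section{Introduction}

Color the vertices of a graph with $q$ colors, uniformly at random subject to no edge being monochromatic. This Gibbs measure has \emph{weak spatial mixing} if the colors on a distant boundary have an exponentially small effect on a given vertex. It has \emph{strong spatial mixing} if the decay persists when nearby vertices are precolored as well. Both properties are usually studied in terms of the maximum degree $\Delta$. On the $d$-ary tree the Gibbs measure is unique when $q\ge d+2$~\cite{Jon}. Strong spatial mixing holds on trees when $q\ge\Delta+3$~\cite{CLMM}, and on triangle-free graphs when $q\ge1.764\Delta+O(1)$~\cite{GKM}.

For other spin systems, the maximum degree can be replaced by the \emph{connective constant}. This is the exponential growth rate of the number of self-avoiding walks, and it serves as an average degree. Fisher~\cite{Fis} bounded the correlations of the ferromagnetic Ising model by a sum over self-avoiding walks, and Lyons~\cite{Lyo} found its critical temperature on every tree. Sinclair, Srivastava, \v{S}tefankovi\v{c} and Yin~\cite{SSY,SSSY} proved spatial mixing for the hard-core model on graphs of connective constant $d$, up to the uniqueness threshold of the $d$-ary tree.

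For colorings, Yin~\cite{Yin} proved strong spatial mixing at a fixed vertex of $G(n,d/n)$ when $q\ge\alpha d+O(1)$ with $\alpha>2$. He asked under what conditions colorings mix on graphs of bounded average degree in general, and he pointed out an obstacle. Attach $q-2$ leaves to each vertex of a path. The connective constant is $1$, yet precoloring the leaves can reduce the path to two colors. So no bound on the connective constant implies strong spatial mixing.

This leaves the question for weak spatial mixing and uniqueness, which we answer for large $q$. Write $\mu_U^\sigma$ for the law of the colors on $U$ given a boundary coloring $\sigma$. Our main theorem is an inequality of Fisher's type.

\begin{theorem}\label{thm:walk}
There is an absolute constant $q_0$ such that the following holds for $q\ge q_0$ and
\[
x=\frac1{\sqrt{q(\ln q-4\ln\ln q)}}.
\]
For every finite graph $G$, all disjoint vertex sets $U,\Lambda$, and all feasible $q$-colorings $\sigma,\tau$ of $\Lambda$,
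\[
\|\mu_U^\sigma-\mu_U^\tau\|_{\TV}\le W(U,\Lambda):=\sum_{\omega:U\to\Lambda}x^{|\omega|}.
\]
The sum is over the self-avoiding walks from $U$ to $\Lambda$ with no inner vertex in $U\cup\Lambda$, and $|\omega|$ is the number of edges of $\omega$.
\end{theorem}

The graph may have degrees far above $q$, and regions in which the coloring is rigid. The value of $x$ is asymptotically optimal, as the next theorem shows. Let $N(v,m)$ count the self-avoiding walks of length $m$ from $v$.

\begin{theorem}\label{thm:threshold}
Let $q$ be sufficiently large and let $x$ be as above.
\begin{enumerate}
\item[(a)] A locally finite graph with connective constant less than $1/x$ has at most one Gibbs measure on its $q$-colorings. So does a locally finite tree with branching number less than $1/x$.
\item[(b)] Let $d<1/x$ and $t\ge1$. Suppose that a vertex $v$ of a finite graph has $N(v,m)\le cd^m$ for all $m\ge t$. Then for all feasible colorings $\sigma,\tau$ of any set at distance at least $t$ from $v$,
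\[
\|\mu_v^\sigma-\mu_v^\tau\|_{\TV}\le\frac{c\,(dx)^t}{1-dx}.
\]
\item[(c)] Some tree with connective constant at most $\sqrt{q(\ln q+\ln\ln q+3)}$ has at least $q$ Gibbs measures.
\end{enumerate}
\end{theorem}

Thus, for fixed $\varepsilon>0$ and large $d$, uniqueness holds on all graphs of connective constant at most $d$ when
\[
q\ge(1+\varepsilon)\frac{d^2}{2\ln d}.
\]
It fails on some such graph for every sufficiently large $q\le(1-\varepsilon)d^2/(2\ln d)$. To our knowledge, it was not known before that any number of colors depending only on $d$ suffices. In contrast with the Ising model, the regular tree is far from the worst case.

The scale $\sqrt{q\ln q}$ comes from walks of length two. A common neighbor of two vertices has $q-1$ available colors if they agree and $q-2$ otherwise, so it attracts them by a factor of about $e^{1/q}$. About $q\ln q$ common neighbors overcome the $q$ choices of color and make the two vertices agree.

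The usual recursions for marginals fix colors one vertex at a time, which leads to list-coloring instances like the one in Yin's example. We keep his idea of working with blocks inside which the coloring may be frozen, but we fix no color outside the boundary. Instead we run a random process that preserves a color symmetry of each block. A block with few incident edges is averaged over its symmetries, and this leaves an attractive interaction between its neighbors. A dense set of blocks is merged, and the merge is charged to a random spanning tree. When no set is dense, an entropy estimate finds an edge that can be removed with probability close to $1$. A weighted count of self-avoiding walks is a supermartingale throughout.

\paragraph{Related work.}
Li and Yang~\cite{LY} prove strong spatial mixing in terms of the connective constant for multi-spin systems with strictly positive interactions, which excludes colorings. Counting and sampling of colorings of $G(n,d/n)$ are studied in~\cite{YZ,LY,LY2,Sch,GZ}. Those results and that of~\cite{Yin} use more about the graph than its connective constant, and on $G(n,d/n)$ they need fewer colors than ours. We do not give a counting algorithm. Pemantle and Steif~\cite{PS} showed that the branching number of a tree does not determine the phase transition of the ferromagnetic Potts model.

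Several ingredients of the proof come from elsewhere. Exchanging two independent copies is van den Berg's approach to uniqueness~\cite{vdB}. Our expansion at a block is a version of Oxley's cocircuit identity~\cite{Ox1,Ox2}, which we read probabilistically, as in the Edwards--Sokal coupling~\cite{ES}. The entropy estimate uses the convexity argument behind tree-reweighted bounds~\cite{WJW}, and the random spanning trees are those of~\cite{CVZ}.

\section{Preliminaries}

\paragraph{Colorings and Gibbs measures.}
The colors are the elements of $\Z_q$. A coloring $\sigma$ of a subset $\Lambda$ of a finite graph is \emph{feasible} if it extends to a proper coloring of the graph. Then $\mu^\sigma$ is the uniform distribution on these extensions, and $\mu_U^\sigma$ is its marginal on $U$. On a locally finite graph, a \emph{Gibbs measure} is a probability measure on proper colorings under which, given the colors outside any finite set, all proper completions are equally likely.

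\paragraph{Growth of walks.}
The \emph{connective constant} of a locally finite graph is
\[
\sup_v\limsup_{m\to\infty}N(v,m)^{1/m}.
\]
In a rooted tree, let $|u|$ be the depth of $u$. A \emph{cutset} is a finite set of non-root vertices whose removal leaves the root in a finite component. The \emph{branching number} is the infimum of the $b>0$ for which $\inf_\Pi\sum_{u\in\Pi}b^{-|u|}=0$, where $\Pi$ ranges over cutsets.

\paragraph{Random forests.}
We use one external result. It combines Edmonds' description of the forest polytope~\cite{Edm} with a theorem of Chekuri, Vondr\'ak and Zenklusen~\cite[Theorem~1.1]{CVZ}.

\begin{proposition}\label{prop:forest}
Let $p_\ell\ge0$ be weights on the edges of a finite loopless multigraph. Suppose that the edges inside every nonempty vertex set $S$ have total weight at most $|S|-1$. Then there is a random forest whose edge indicators $I_\ell$ satisfy $\E I_\ell=p_\ell$ for every edge $\ell$, and $\E\prod_{\ell\in J}I_\ell\le\prod_{\ell\in J}p_\ell$ for every edge set $J$.
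\end{proposition}

\section{Bounding correlations by self-avoiding walks}

This section proves Theorem~\ref{thm:walk}. Fix $G=(V,E)$ and $U,\Lambda,\sigma,\tau$. We may assume that $U$ and $\Lambda$ are nonempty. All implicit constants are absolute. Put $\lambda=\ln q$ and
\[
y=\frac1{\sqrt{q(\lambda-3\ln\lambda)}},\quad z=\frac{x}{4\sqrt\lambda},\quad k=\frac{12}x,\quad h=q^{1/4},\quad\zeta=\frac{z^2}{48},\quad\rho=\frac2q-\frac1{q^2}.
\]
For large $q$ we have
\begin{equation}\label{eq:par}
16z^2+y^2\le x^2,\qquad\frac zk\le y^2\le\frac zh,\qquad 2\zeta+\frac{3x}q\le\frac{z^2}{12},\qquad k\rho\le\frac13.
\end{equation}
The first inequality holds because $y^2/x^2\le1-1/\lambda$. The others follow from $x^2\sim y^2\sim1/(q\lambda)$.

\subsection{Two copies and their blocks}

A configuration is a pair $\xi=(X,Y)$ of maps $V\to\Z_q$. Let $\Gamma$ be the group formed by the $2q^2$ maps
\[
(a,b)\mapsto(a+s,b+t)\qquad\text{and}\qquad(a,b)\mapsto(b+s,a+t)\qquad(s,t\in\Z_q).
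\]
For $g\in\Gamma$ and $B\subseteq V$, let $g_B\xi$ be obtained by applying $g$ to $(X_v,Y_v)$ at every $v\in B$. A function $f$ is \emph{$B$-invariant} if $f(g_B\xi)=f(\xi)$ for all $g$ and $\xi$. Define
\[
\A_Bf(\xi)=\frac1{|\Gamma|}\sum_{g\in\Gamma}f(g_B\xi).
\]
If $f_1$ is $B$-invariant, a change of variables gives
\begin{equation}\label{eq:avg}
\sum_{\xi_B}f_1\,f_2=\sum_{\xi_B}f_1\,\A_Bf_2
\end{equation}
for every $f_2$ and every fixed configuration outside $B$.

For an edge $e=uv$, let $\delta_e^X=\mathbf1[X_u=X_v]$, $\delta_e^Y=\mathbf1[Y_u=Y_v]$ and $\delta_e=\max(\delta_e^X,\delta_e^Y)$. If both ends of $e$ lie in $B$, then $\delta_e$ is $B$-invariant. If exactly one does, then $\A_B\delta_e=\rho$.

\begin{definition}[state]
A \emph{state} consists of the following data:
\begin{itemize}
\item a partition of $V$ into \emph{blocks}, each either \emph{active} or \emph{dormant};
\item a function $\psi_B\ge0$ of $\xi_B$ for each block $B$, and a number $\kappa_M$ for each dormant block $M$;
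\item a set of \emph{live} edges and a set of \emph{open} edges, which may overlap.
\end{itemize}
The \emph{clusters} are the connected components formed by the open edges, after $U$ and $\Lambda$ are each identified to a point. For a dormant block $M$, let $E_M$ be the set of live edges at $M$. We require:
\begin{enumerate}
\item[(S1)] Each block lies in one cluster. The sets $U$ and $\Lambda$ lie in active blocks $B_U$ and $B_\Lambda$.
\item[(S2)] For $B\ne B_\Lambda$, the function $\psi_B$ is $B$-invariant.
\item[(S3)] Each live edge joins two distinct blocks, not both dormant. Each dormant $M$ has $|E_M|\le k$ and $\kappa_M\ge1-k\rho$.
\end{enumerate}
A live edge between two active blocks is \emph{hard}. The \emph{density} of the state is
\[
F=\prod_B\psi_B\prod_{e\text{ hard}}(1-\delta_e)\prod_{M\text{ dormant}}T_M,
\qquad T_M=\kappa_M+\A_M\Big(\sum_{e\in E_M}\delta_e-1\Big)_+,
\]
where $t_+=\max(t,0)$. We require $F\not\equiv0$, and write $\nu$ for the probability measure proportional to $F$.
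\end{definition}

Open edges do not affect $F$. They only record the walks to which merges have been charged.

The \emph{initial state} has blocks $U$, $\Lambda$ and the remaining singletons, all active. All edges between blocks are live and none is open. We take $\psi_U=\prod_{e\subseteq U}(1-\delta_e)$, $\psi_\Lambda=\mathbf1[\xi_\Lambda=(\sigma,\tau)]$, and $\psi_B=1$ otherwise. Then $\nu=\mu^\sigma\otimes\mu^\tau$.

\begin{definition}[links]
The \emph{outer block} of $e\in E_M$ is the active block containing the end of $e$ outside $M$. The \emph{links} are the edges of the following weighted multigraph on the active blocks.
\begin{itemize}
\item Each hard edge is a link of weight $x$.
\item Each pair $\{e,f\}\subseteq E_M$ with distinct outer blocks is a \emph{soft link} between those two blocks. Its weight is $y^2$ if $|E_M|\le h$, and $z/k$ otherwise.
\end{itemize}
Let $w_\ell$ be the weight of a link $\ell$, and let $w(S)$ be the total weight of the links inside a set $S$ of active blocks. The set $S$ is \emph{dense} if $|S|\ge2$ and $w(S)\ge|S|-1$. For a soft link $\ell=\{e,f\}\subseteq E_M$, put $a_\ell=\A_M(\delta_e\delta_f)$.
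\end{definition}

\subsection{Three moves}

To \emph{merge} some blocks, we replace them by their union, which is active, and multiply their functions $\psi$. A hard edge $e$ that becomes internal ceases to be live, and its factor $1-\delta_e$ is absorbed into the new $\psi$. Merging active blocks does not change $F$.

\paragraph{Contracting a dense set.}
Let $S$ be an inclusion-minimal dense set. By minimality, the weights $p_\ell=w_\ell(|S|-1)/w(S)$ on the links inside $S$ satisfy the hypothesis of Proposition~\ref{prop:forest}. They sum to $|S|-1$, so the random forest is a spanning tree of $S$. Open the edges of all links of this tree, and merge $S$. Since $p_\ell\le w_\ell$, the indicators of the links of the tree satisfy
\begin{equation}\label{eq:neg}
\E\prod_{\ell\in J}I_\ell\le\prod_{\ell\in J}w_\ell.
\end{equation}

\paragraph{Averaging a block.}
Let $M\ne B_U,B_\Lambda$ be an active block with $j\le k$ live edges, all hard. Make $M$ dormant, with $\kappa_M=1-j\rho$. The identity $\mathbf1[D=0]=1-D+(D-1)_+$ for integers $D\ge0$ shows that
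\begin{equation}\label{eq:dormant}
T_M=\A_M\prod_{e\in E_M}(1-\delta_e).
\end{equation}

\paragraph{Resolving an edge.}
Let $M$ be dormant and $E_M=\{e,f_1,\dots,f_r\}$. Define $T_M'$ like $T_M$, with the same $\kappa_M$ but without the edge $e$. We have $(D+\delta_e-1)_+=(D-1)_++\delta_e\mathbf1[D\ge1]$ for integers $D\ge0$. Therefore
\begin{equation}\label{eq:resolve}
T_M=T_M'+\sum_{i=1}^r\A_M\chi_i,\qquad\chi_i=\delta_e\delta_{f_i}\prod_{j<i}(1-\delta_{f_j}).
\end{equation}
All terms are nonnegative. Choose outcome $i\ge1$ with probability $\E_\nu[\A_M\chi_i/T_M]$, and outcome $0$ with the remaining probability.

In outcome $0$, the edge $e$ ceases to be live. In outcome $i\ge1$, we replace the factor $T_M$ of $F$ by $\chi_i$, as follows. The block $M$ becomes active, the edges $f_1,\dots,f_{i-1}$ become hard, and $e,f_i,\dots,f_r$ cease to be live. We merge $M$ with the outer blocks of $e$ and $f_i$, and absorb $\delta_e\delta_{f_i}$ into the new $\psi$. We open $e$. We also open $f_i$ if its outer block was different from that of $e$.

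\begin{lemma}\label{lem:moves}
Each move produces a state and decreases the number of live edges plus the number of active blocks. It creates no live edge and opens only edges that were live. The marginal on $U$ of the new measure $\nu'$ satisfies $\E\nu'_U=\nu_U$.

When $e$ is resolved, the outcome is nonzero with probability at most $3/q$. Another edge $f\in E_M$ is opened with probability at most $2\E_\nu a_{\{e,f\}}$ if $\{e,f\}$ is a link, and is not opened otherwise.
\end{lemma}

\begin{proof}
The opened edges connect the blocks being merged, which gives (S1). A new function $\psi$ is a product of old ones and of factors $\delta_e$ or $1-\delta_e$ on internal edges, which gives (S2). Condition (S3) and the assertions about edges and blocks are immediate.

Contraction leaves $F$ unchanged. In the other two moves, the product of the factors of $F$ that are not replaced is $M$-invariant, and $M\cap U=\emptyset$. By \eqref{eq:avg} and \eqref{eq:dormant}, averaging preserves the total mass of $F$ and its marginal on $U$. In a resolution, \eqref{eq:resolve} splits $F$ into nonnegative terms, and we choose a term with probability proportional to its mass. By \eqref{eq:avg}, replacing $\A_M\chi_i$ by $\chi_i$ changes neither the mass of that term nor its marginal on $U$. So the new density is nonzero and $\E\nu_U'=\nu_U$.

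Finally, $T_M\ge2/3$, $\sum_i\A_M\chi_i\le\A_M\delta_e\le2/q$, and $\A_M\chi_i\le\A_M(\delta_e\delta_{f_i})$.
\end{proof}

\subsection{States without dense sets}

The pointwise bound $a_\ell\le\rho$ is too weak, because a walk of length two has weight only about $1/(q\ln q)$. We show that, if no set is dense, the mean of $a_\ell$ is much smaller for all soft links at some block.

Let $\ell=\{e,f\}\subseteq E_M$ be a soft link, with $e=uv$, $f=u'v'$ and $u,u'\in M$. Put
\[
c_\ell=q\,\A_M(\delta_e^X\delta_f^X+\delta_e^Y\delta_f^Y).
\]
Since $\A_M(\delta_e^X\delta_f^Y)=\A_M(\delta_e^Y\delta_f^X)=q^{-2}$, we have
\begin{equation}\label{eq:ac}
a_\ell\le c_\ell/q+2/q^2.
\end{equation}
Explicitly, $c_\ell=\varphi(X_v-X_{v'})+\varphi(Y_v-Y_{v'})$, where
\[
\varphi(t)=\tfrac12\mathbf1[t=X_u-X_{u'}]+\tfrac12\mathbf1[t=Y_u-Y_{u'}].
\]
The values of $\varphi$ lie in $[0,1]$ and sum to $1$. Apply a uniform element of $\Gamma$ to either end block $B$ of $\ell$. This fixes $\varphi$ and makes $(X_v-X_{v'},Y_v-Y_{v'})$ uniform on $\Z_q^2$. Using $e^{s\varphi}\le1+(e^s-1)\varphi$, we get
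\begin{equation}\label{eq:mgf}
\A_Be^{sc_\ell}\le\exp(2e^s/q)\qquad(s\ge0).
\end{equation}

\begin{lemma}\label{lem:entropy}
There is an absolute constant $C>0$ with the following property. In a state with $n$ active blocks and no dense set, every forest $\mathcal F$ of soft links satisfies
\[
\sum_{\ell\in\mathcal F}\E_\nu c_\ell\le Cn\lambda^{-3}.
\]
\end{lemma}

\begin{proof}
Fix $\xi$ with $F(\xi)>0$. Apply independent uniform elements of $\Gamma$ to the active blocks other than $B_\Lambda$, and write $\E_0$ for expectation over the result. This is the uniform distribution on an orbit. It suffices to prove the bound for $\nu$ conditioned on each such orbit.

\emph{The density on an orbit.} For dormant $M$ and active $B$, let $D_{M,B}$ be the sum of $\delta_e$ over the edges of $E_M$ with outer block $B$. Let $r_M$ be the number of blocks $B$ with $D_{M,B}\ge1$. Then $T_M=T_M^0+T_M^1$, where
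\[
T_M^0=\kappa_M+\sum_B\A_M(D_{M,B}-1)_+,\qquad T_M^1=\A_M(r_M-1)_+.
\]
Applying $g$ to $B$ has the same effect on $D_{M,B}$ as applying $g^{-1}$ to $M$. Hence $T_M^0$ is constant on the orbit, as are all the $\psi_B$. So $F$ is proportional on the orbit to $QR$, where
\[
Q=\prod_{e\text{ hard}}(1-\delta_e)\le1,\qquad R=\prod_M(1+T_M^1/T_M^0)\ge1.
\]
Put $Z=\sum_{\ell\in\mathcal F}c_\ell$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\E_\nu[Z\mid\text{orbit}]\le\ln\frac{\E_0[QRe^Z]}{\E_0[QR]}\le\ln\E_0[Re^Z]-\ln\E_0Q.
\end{equation}

\emph{The hard edges.} A set $S$ of at least two active blocks spans fewer than $(|S|-1)/x$ hard edges. So some block of $S$ other than $B_\Lambda$ meets at most $2/x$ of them. We can therefore order the active blocks, starting with $B_\Lambda$, so that each has at most $2/x$ hard edges to earlier ones. Revealing the group elements in this order gives
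\begin{equation}\label{eq:hard}
\E_0Q\ge(1-2\rho/x)^n\ge\exp(-O(n\lambda^{-3})).
\end{equation}

\emph{The dormant blocks.} The total weight of all links is less than $n$. Suppose first that $j=|E_M|>h$. Let $j^*$ be the largest number of edges of $E_M$ with a common outer block. Then $(r_M-1)_+$ is at most the sum of $\delta_e$ over the other $j-j^*$ edges, so $T_M^1\le\rho(j-j^*)$. Also, $E_M$ contains at least $j(j-j^*)/2$ links. All such $M$ together contain at most $nk/z$ links, so
\[
\sum_{M:\,|E_M|>h}T_M^1\le\frac{2\rho}h\cdot\frac{nk}z=O(n\lambda^{3/2}q^{-1/4}).
\]
For $|E_M|\le h$ we use $(r_M-1)_+\le\binom{r_M}2$, which gives $T_M^1\le\sum_{\ell\subseteq E_M}a_\ell$. These links have weight $y^2$, so there are at most $n/y^2\le nq\lambda$ of them. By \eqref{eq:ac} and $T_M^0\ge1-k\rho$, it follows that
\begin{equation}\label{eq:R}
\ln R\le\beta\sum_{\ell\text{ soft}}w_\ell c_\ell+O(n\lambda^{-3}),\qquad
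\beta=\frac1{(1-k\rho)qy^2}=\lambda-3\ln\lambda+o(1).
\end{equation}

\emph{Reduction to a forest.} No set is dense and $\mathcal F$ is a forest. So the weights
\[
p_\ell=\frac{\beta w_\ell+\mathbf1[\ell\in\mathcal F]}{\beta+1}
\]
on the soft links satisfy the hypothesis of Proposition~\ref{prop:forest}, and are the marginals of a random forest. By \eqref{eq:R} and convexity of the exponential,
\[
\E_0[Re^Z]\le e^{O(n\lambda^{-3})}\max_{\mathcal F'}\E_0\prod_{\ell\in\mathcal F'}e^{(\beta+1)c_\ell},
\]
where $\mathcal F'$ ranges over forests of soft links. On the orbit, $c_\ell$ depends only on the group elements at the two end blocks of $\ell$. A nonempty forest has a leaf other than $B_\Lambda$. Average over this leaf using \eqref{eq:mgf}, delete it, and repeat. This bounds the maximum by
\[
\exp(2ne^{\beta+1}/q)=\exp(O(n\lambda^{-3})).
\]
Together with \eqref{eq:jensen} and \eqref{eq:hard}, this proves the lemma.
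\end{proof}

The \emph{candidates} of a state are its active blocks other than $B_U$ and $B_\Lambda$. If there are no such blocks, the only candidate is $B_U$.

\begin{lemma}\label{lem:good}
Suppose that $B_U\ne B_\Lambda$ and no set is dense. Then some candidate $B$ meets at most $k$ hard edges and satisfies $\E_\nu a_\ell\le\zeta/2$ for every soft link $\ell$ at $B$.
\end{lemma}

\begin{proof}
Let $n$ be the number of active blocks. For an active $B$, let $m_B$ be the maximum of $\E_\nu c_\ell$ over the soft links at $B$, or $0$ if there are none. Let each block that has a soft link choose one attaining this maximum, with ties broken by one fixed order. The chosen links form a forest, since the lowest link of a cycle would be chosen by neither end. Each link is chosen at most twice. By Lemma~\ref{lem:entropy}, $\sum_Bm_B\le2Cn\lambda^{-3}$.

Let $d_B$ be the total weight of the links at $B$. Then $\sum_Bd_B\le2n$. There are at least $n/3$ candidates, so one of them has
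\[
d_B+m_B\lambda^3/C\le12.
\]
It meets at most $12/x=k$ hard edges. By \eqref{eq:ac}, its soft links have $\E_\nu a_\ell=O(1/(q\lambda^3))$, whereas $\zeta=\Theta(1/(q\lambda^2))$.
\end{proof}

\subsection{The decomposition process}

Starting from the initial state, repeat the following.
\begin{enumerate}
\item If $U$ and $\Lambda$ lie in one cluster, stop.
\item Otherwise, if there is a dense set, contract a minimal one.
\item Otherwise, take the block $B$ from Lemma~\ref{lem:good}.
\begin{enumerate}
\item If a live edge joins $B$ to a dormant block, resolve one such edge.
\item If there is no such edge and $B\ne B_U$, average $B$.
\item If there is no such edge and $B=B_U$, stop.
\end{enumerate}
\end{enumerate}
By Lemma~\ref{lem:moves}, the process stops within $|V|+|E|$ moves. By Lemmas~\ref{lem:moves} and~\ref{lem:good}, whenever it resolves an edge $e\in E_M$, each other edge of $E_M$ is opened with probability at most $\zeta$.

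\begin{definition}[potential]
Consider the multigraph whose vertices are the clusters and whose edges are the live edges. A \emph{route} is the edge set of a self-avoiding walk in it from the cluster of $U$ to the cluster of $\Lambda$. If these clusters coincide, the empty set is the only route. By (S1), a route has at most two edges in each $E_M$, and two such edges form a link.

For $e\in E_M$, let $n_e$ be the number of links containing $e$, and put
\[
z_e=z\Big(1+\frac{|E_M|}k+\frac{n_e}k+\frac{\min(n_e,h)}h\Big)\in[z,4z].
\]
The weight $\wt(\gamma)$ of a route $\gamma$ is the product of a factor $x$ for each of its hard edges and, for each dormant $M$, a factor
\[
\begin{cases}
1&\text{if }\gamma\cap E_M=\emptyset,\\
z_e&\text{if }\gamma\cap E_M=\{e\},\\
z_ez_f+y^2&\text{if }\gamma\cap E_M=\{e,f\}.
\end{cases}
\]
Edge sets that are not routes have weight $0$. The \emph{potential} is $\Psi=\sum_\gamma\wt(\gamma)$.
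\end{definition}

In the initial state, $\Psi=W(U,\Lambda)$.

\begin{lemma}\label{lem:potential}
The potential is a supermartingale along the process.
\end{lemma}

\begin{proof}
Fix a state. Primes refer to the state after the next move, and $O$ is the set of edges opened in that move.

Each new cluster is a union of old clusters connected by edges of $O$. Given a new route $\gamma'$, insert in each new cluster that it visits a self-avoiding walk along $O$, from the old cluster where it enters to the old cluster where it leaves. At the two ends, use the old clusters of $U$ and $\Lambda$. This produces an old route $\gamma$ with $\gamma\setminus O=\gamma'$. Hence $\Psi'\le\sum_\gamma\wt'(\gamma\setminus O)$, where the sum is over old routes. It suffices to show, for each old route $\gamma$, that
\begin{equation}\label{eq:route}
\E\,\wt'(\gamma\setminus O)\le\wt(\gamma).
\end{equation}

\emph{Averaging $M$.} If $\gamma$ has one edge at $M$, a factor $x$ becomes at most $4z\le x$. If it has two, a factor $x^2$ becomes at most $16z^2+y^2\le x^2$. Nothing else changes.

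\emph{Contracting $S$.} The links inside $S$ disappear. Each of them that contains a given $e\in E_M$ lowers $n_e$ by one. This lowers $z_e$ by at least $z/k$, and by at least $z/h\ge y^2$ if $|E_M|\le h$. Thus
\begin{equation}\label{eq:budget}
z_e'+\sum_{\ell\ni e,\ \ell\text{ inside }S}w_\ell\le z_e.
\end{equation}
Set $I_\ell=0$ for links not inside $S$. Then $\wt'(\gamma\setminus O)$ is at most the product of the following factors.
\begin{itemize}
\item A hard edge $e\in\gamma$ gives $I_e$ if it is inside $S$, since it ceases to be live. Otherwise it gives $x$.
\item A dormant $M$ with $\gamma\cap E_M=\{e\}$ gives $z_e'+\sum_{\ell\ni e}I_\ell$.
\item A dormant $M$ with $\gamma\cap E_M=\{e,f\}=\ell_0$ gives
\[
\Big(z_e'+\sum_{\ell\ni e,\ \ell\ne\ell_0}I_\ell\Big)\Big(z_f'+\sum_{\ell\ni f,\ \ell\ne\ell_0}I_\ell\Big)+
\begin{cases}I_{\ell_0}&\text{if $\ell_0$ is inside $S$},\\ y^2&\text{otherwise.}\end{cases}
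\]
The term $y^2$ is not needed in the first case, because no new route then contains both $e$ and $f$.
\end{itemize}
The product is a polynomial in the $I_\ell$ with nonnegative coefficients, and no variable is repeated in a monomial. By \eqref{eq:neg}, its expectation is at most its value when $I_\ell$ is replaced by $w_\ell$ for each link inside $S$. Now \eqref{eq:budget} and $w_{\ell_0}\le y^2$ give \eqref{eq:route}.

\emph{Resolving $e\in E_M$.} Merges create no links at other dormant blocks, so only the factor of $M$ can increase. In a nonzero outcome, an edge of $\gamma\cap E_M$ contributes $1$ if it is opened and at most $x$ otherwise. These outcomes have total probability at most $3/q$. Each opens at most one edge besides $e$, and any given such edge is opened with probability at most $\zeta$. In outcome $0$, the weight vanishes if $e\in\gamma$, and $z_f'\le z_f-z/k$ for all remaining $f\in E_M$. For $f,f'\ne e$ this gives the following bounds.
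\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c}
\gamma\cap E_M&\text{old factor}&\text{upper bound on the expected new factor}\\\hline
\{e\}&z_e\ge z&3/q\\
\{e,f\}&z_ez_f+y^2\ge z^2&\zeta+3x/q\\
\{f\}&z_f&z_f-z/k+\zeta+3x/q\\
\{f,f'\}&z_fz_{f'}+y^2&z_fz_{f'}+y^2-z^2/k+2\zeta x+3x^2/q
\end{array}
\]
By \eqref{eq:par}, we have $2\zeta+3x/q\le z^2/12=z^2/(kx)$ and $z\le x$. So in each row the last entry is at most the old factor.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:walk}]
Fix a set $\mathcal E\subseteq\Z_q^U$ and define
\[
b(\nu)=\nu(X_U\in\mathcal E)-\nu(Y_U\in\mathcal E).
\]
By Lemma~\ref{lem:moves}, this is a martingale. We claim that $b(\nu)\le\Psi$ when the process stops.

If it stops in Step~1, then $\Psi=1$. Suppose that it stops in Step~3(c). Then $B_U$ and $B_\Lambda$ are the only active blocks, and all live edges at $B_U$ are hard edges to $B_\Lambda$. Say there are $j$ of them. Each is a route, so $\Psi\ge jx$.

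Let $\tilde\nu$ be the probability measure obtained by deleting their factors from $F$. Its density is $B_U$-invariant. Since $\Gamma$ contains the exchange of the two copies, $b(\tilde\nu)=0$. Invariance also gives $\E_{\tilde\nu}\delta_e=\rho$ for each of the $j$ edges. So $\nu$ is $\tilde\nu$ conditioned on an event of probability at least $1-j\rho$, and
\[
b(\nu)\le2\|\nu-\tilde\nu\|_{\TV}\le2j\rho\le jx\le\Psi.
\]

The number of moves is bounded, so Lemma~\ref{lem:potential} now gives
\[
\mu_U^\sigma(\mathcal E)-\mu_U^\tau(\mathcal E)=\E\,b(\nu_{\mathrm{final}})\le\E\,\Psi_{\mathrm{final}}\le W(U,\Lambda).
\]
Maximizing over $\mathcal E$ completes the proof.
\end{proof}

\section{The threshold for the connective constant}

We now prove Theorem~\ref{thm:threshold}, starting with the estimate behind the examples. In a rooted tree, give color $0$ to all vertices at depth $2n$. For a vertex $v$ of depth at most $2n$, let $p_v$ be its marginal in its own subtree. By symmetry, $p_v$ is constant on the nonzero colors. Put $t_v=p_v(0)-p_v(1)$, so that $t_v=1$ at depth $2n$.

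\begin{lemma}\label{lem:tree}
Every vertex of even depth at most $2n$ has $t_v\ge0$. Let $v$ have even depth less than $2n$, and let $t\ge0$. If at least $m$ children of $v$ have a child $u$ with $t_u\ge t$, then
\[
t_v\ge1-q(1+t/q)^{-m}.
\]
\end{lemma}

\begin{proof}
We use induction from depth $2n$ upwards. For a child $i$ of $v$, the tree recursion gives
\[
s_i:=\frac{p_i(0)}{p_i(1)}=\prod_{u\text{ child of }i}\frac{1-p_u(0)}{1-p_u(1)}\le\prod_{u\text{ child of }i}(1-t_u)\le1.
\]
A second application gives
\[
r:=\frac{p_v(0)}{p_v(1)}=\prod_i\frac{q-1}{q-2+s_i}\ge\prod_i\Big(1+\frac{1-s_i}q\Big).
\]
Thus $r\ge1$, and $r\ge(1+t/q)^m$ under the hypothesis. Both assertions follow from $t_v=1-q/(r+q-1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
(a) Let $U$ and $\Lambda$ be finite and disjoint, and suppose that the union $R$ of the components of $G-\Lambda$ that meet $U$ is finite. Under any Gibbs measure, the law on $U$ is a mixture of the laws $\mu_U^\sigma$ in $G[R\cup\Lambda]$, with $\sigma$ feasible. By Theorem~\ref{thm:walk}, two Gibbs measures differ on $U$ by at most $W(U,\Lambda)$ in total variation.

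Let $\Lambda$ be the set of vertices at distance exactly $t$ from $U$. Then
\[
W(U,\Lambda)\le\sum_{v\in U}\sum_{m\ge t}N(v,m)x^m,
\]
which tends to $0$ as $t\to\infty$ if the connective constant is less than $1/x$.

For a tree with branching number less than $1/x$, let $U$ be the ball of radius $r$ around the root. There are cutsets $\Pi$ with $\sum_{u\in\Pi}x^{|u|}$ arbitrarily small. Once this sum is less than $x^r$, the cutset avoids $U$, and $W(U,\Pi)\le x^{-r}\sum_{u\in\Pi}x^{|u|}$. In both cases all Gibbs measures agree on every finite set.

(b) Apply Theorem~\ref{thm:walk} with $U=\{v\}$ and sum the geometric series $\sum_{m\ge t}c(dx)^m$.

(c) Let $\lambda=\ln q$ and $D=\lceil q(\lambda+\ln\lambda+2)\rceil$. Take the tree in which vertices of even depth have $D$ children and vertices of odd depth have one. Its connective constant is $\sqrt D$. For $t=1-1/\lambda$ and large $q$,
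\[
D\ln(1+t/q)\ge\lambda+\ln\lambda+1-o(1)\ge\ln(q\lambda).
\]
By Lemma~\ref{lem:tree} and induction, $t_v\ge1-1/\lambda$ at the root for every $n$. A subsequential limit as $n\to\infty$ is a Gibbs measure under which the root has color $0$ with probability at least $1-1/\lambda$. Permuting the colors gives $q$ distinct Gibbs measures.
\end{proof}

Theorem~\ref{thm:walk} also applies to random graphs through a first moment bound alone. For $t\ge1$, let $\Inf(v,t)$ be the maximum of $\|\mu_v^\sigma-\mu_v^\tau\|_{\TV}$ over feasible colorings $\sigma,\tau$ of sets at distance at least $t$ from $v$. Put $\Inf(v,t)=0$ if the graph is not $q$-colorable. The order $\sqrt{q\ln q}$ is again the right one, even when the degrees are independent.

\begin{proposition}
Let $q$ be sufficiently large.
\begin{enumerate}
\item[(a)] Suppose that a vertex $v$ of a finite random graph has $\E N(v,m)\le cd^m$ for all $m\ge1$, where $d<1/x$. Then $\E\,\Inf(v,t)\le c(dx)^t/(1-dx)$ for all $t\ge1$.
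\item[(b)] Some Galton--Watson tree with mean offspring at most $9\sqrt{q\ln q}$ has several Gibbs measures with positive probability.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) By Theorem~\ref{thm:walk}, $\Inf(v,t)\le\sum_{m\ge t}N(v,m)x^m$. Take expectations.

(b) Let $b=\lceil4\sqrt{q\ln q}\rceil$. Give each vertex $b^2$ children with probability $1/b$, and $b$ children otherwise. The mean is less than $2b$. Color depth $2n$ as above, and call a vertex $v$ of even depth \emph{biased} if $t_v\ge1/2$.

We show by induction upwards that a vertex of even depth is biased with probability at least $1/(2b)$. By the induction hypothesis, each of its children independently has a biased child with probability at least $1-(1-1/(2b))^b>1/3$. If the vertex has $b^2$ children, then by Chebyshev's inequality at least $3q\ln q$ of them have a biased child, with probability at least $1/2$. In that event Lemma~\ref{lem:tree} gives $t_v\ge1-q^{-1/2+o(1)}\ge1/2$. This completes the induction.

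With probability at least $1/(2b)$, the root is therefore biased for infinitely many $n$. A subsequential limit along these $n$ is a Gibbs measure that is not invariant under permutations of the colors.
\end{proof}

\end{document}
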